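# Affine Uniqueness of the Convex and Monotone Forms of Solvable Polynomial Problems Under Polynomial Automorphisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-convex polynomial, such as Rosenbrock's function, may become convex after a polynomial change of variables with polynomial inverse. Likewise, a polynomial vector field may become monotone. We ask in how many ways this can happen. We prove, in every dimension and degree, that if the problem has a solution (a minimizer or a singularity), then it has at most one such convex or monotone form, up to an affine map. If the function, or the divergence of the field, is coercive, then the change of variables itself is unique up to an affine map, and for rational data its existence is decidable. For fields with coercive divergence it follows that the proximal point sequence does not depend on which of these changes of variables is used.

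## 1 Introduction

Convexity and monotonicity depend on the geometry in which they are measured. Rapcsák [9] exploited this by changing the Riemannian metric of a non-convex program, and Németh [8] introduced monotone vector fields on manifolds. Da Cruz Neto, Ferreira, Lucambio Pérez and Németh [3] treated side by side the problems

$$\min_{p\in\mathbb R^n} f(p) \tag{1}$$

and

$$\text{find } p\in\mathbb R^n \text{ such that } X(p)=0. \tag{2}$$

They choose a Hadamard metric that makes $f$ convex or $X$ monotone, and run the proximal point algorithm in that metric. Two of their examples, Problems 4.1 and 4.2 of [3], are entirely algebraic.

**Problem 1.1.** Minimize Rosenbrock's function $f(p)=100(p_2-p_1^2)^2+(1-p_1)^2$.

**Problem 1.2.** Find the singularity of $X(p)=(-p_1^2+p_1+p_2,\ -2p_1^3+2p_1^2+2p_1p_2-p_1)$.

The substitution

$$z=\Phi(p)=(p_1,\ p_1^2-p_2) \tag{3}$$

turns $f$ into the convex function $100z_2^2+(1-z_1)^2$ and $X$ into the monotone field $(z_1-z_2,\ z_1)$. This map is a *polynomial automorphism*, that is, both it and its inverse are polynomial. Such maps keep every polynomial problem polynomial.

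For $n\ge2$ these maps form an infinite-dimensional group, so it is natural to ask whether (3) was one good choice among many. *Can polynomial automorphisms transform one polynomial problem into two essentially different convex or monotone problems?* We show that they cannot, provided the problem has a solution.

- If two convex polynomials with a minimizer are related by a polynomial automorphism, then they are related by an invertible affine map. If they are coercive, the automorphism itself is affine (Theorem 1).
- If two monotone polynomial fields with a singularity are conjugate by a polynomial automorphism, then they are affinely conjugate. If their divergence is coercive, the automorphism itself is affine (Theorem 2).

No strong convexity, strong monotonicity or nondegeneracy of the solution is assumed.

To our knowledge this question has not been studied. For less restricted changes of variables, the known results show that there is no such uniqueness. By the global Morse lemma in Boumal, Criscitiello and Rebjock [2, Theorem 1.1], any two smooth strongly convex functions on $\mathbb R^n$ with the same minimum value differ by a diffeomorphism. By Kvalheim and Sontag [5], all complete, globally asymptotically stable fields on $\mathbb R^n$ are topologically conjugate.

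On the algebraic side, Makar-Limanov, Shpilrain and Yu [7] study equivalence of polynomials in two variables. They show that an automorphism fixing a nonconstant polynomial is conjugate to a triangular or linear one. Our proofs use no description of the automorphism group, and they work in all dimensions.

Our first tool is the exact order of growth of a monotone polynomial field (Lemma 2). It is an analogue, at infinity and without a potential, of Schulz's local normal form for convex functions of finite type [11]. For convex polynomials, a related structure theorem with an effective quadratic lower bound is due to Slot, Steurer and Wiedmer [12].

Growth alone does not give uniqueness. For vector fields there is the further difficulty that the growth of $\langle X(x),x\rangle$ is not visibly preserved by conjugacy. We therefore prove a lower bound for the divergence, which is preserved (Lemma 3). We combine it with the differential inequality familiar from contraction analysis [6].

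## 2 Basic Concepts

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, and $e_1,\dots,e_n$ is the coordinate basis. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the variables, and $a\asymp b$ if also $b\lesssim a$. A function is *coercive* if it tends to $+\infty$ as $\|x\|\to\infty$. Derivatives are denoted by $D$, $\nabla$ and $\partial$. Primes are only labels.

Let $\Phi$ be a polynomial automorphism. The *transform* $Y=\Phi_*X$ of a polynomial field $X$ is the polynomial field defined by

$$Y(\Phi(x))=D\Phi(x)X(x). \tag{4}$$

We call $\Phi$ a *symmetry* of $X$ if $\Phi_*X=X$. The polynomial $\det D\Phi$ has a polynomial reciprocal, so it is constant. Hence

$$\operatorname{div}X=(\operatorname{div}Y)\circ\Phi . \tag{5}$$

We call $G_\Phi=D\Phi^TD\Phi$ a *polynomial Euclidean metric*. The map $\Phi$ is an isometry from $(\mathbb R^n,G_\Phi)$ onto Euclidean space. Thus $f$ is convex for $G_\Phi$ iff $f\circ\Phi^{-1}$ is convex, and $X$ is monotone for $G_\Phi$ iff $\Phi_*X$ is monotone [3, Propositions 1 and 2]. When no metric is named, these words have their Euclidean meaning.

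A field $X$ is monotone iff $S=\frac12(DX+DX^T)$ is positive semidefinite everywhere. We shall use the classical identity behind Korn's inequality,

$$\partial_k\partial_lX_j=\partial_kS_{jl}+\partial_lS_{jk}-\partial_jS_{kl}. \tag{6}$$

If $X$ is monotone, so is $s\mapsto B^TX(Bs)$ for every matrix $B$ with $n$ rows. In particular, the *compression* of $X$ to a subspace, obtained by restriction and orthogonal projection, is monotone. Note also that if $\langle F(u),u\rangle>0$ for all $u\neq0$, then the values of $F$ span the whole space, since no nonzero vector is orthogonal to all of them.

Given even integers $d_1,\dots,d_n\ge2$, put

$$w_i=1/d_i,\qquad \rho(x)=\sum_i x_i^{d_i},\qquad T^wx=(T^{w_1}x_1,\dots,T^{w_n}x_n).$$

The *weight* of a monomial $x^\alpha$ is $\sum_i\alpha_iw_i$. The weight of a polynomial is the largest weight of its monomials. If a polynomial $h$ satisfies $|h|\lesssim(1+\rho)^a$ with $a\ge0$, then $h(T^wx)=O(T^a)$ as $T\to\infty$, so $h$ has weight at most $a$.

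## 3 Monotone Polynomial Vector Fields

The first lemma says that, apart from a skew linear term, a monotone polynomial field is controlled by its values on the axes.

**Lemma 1.** *For all $m$ and $k$ there is a constant $C$ with the following property. Let $Z$ be a monotone polynomial field on $\mathbb R^m$ of degree at most $k$ with $Z(0)=0$, and let $K$ be the skew part of $DZ(0)$. Then every coefficient of $Z(x)-Kx$ has modulus at most $C\sum_iZ_i(e_i)$.*

*Proof.* Subtracting $Kx$ changes neither monotonicity nor the numbers $Z_i(e_i)\ge0$, so we may assume $K=0$. The fields under consideration then form a closed cone in a finite-dimensional space. By compactness of its unit sphere, it suffices to prove that $Z=0$ when all $Z_i(e_i)$ vanish.

In that case the nondecreasing polynomial $t\mapsto Z_i(te_i)$ vanishes on $[0,1]$, hence everywhere. Monotonicity between $x$ and $te_i$ gives

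$$\langle Z(x),x\rangle-tZ_i(x)-\langle Z(te_i),x\rangle\ge0\qquad(t\in\mathbb R). \tag{7}$$

Taking $x=\pm e_j$ shows that $Z(te_i)$ grows at most linearly in $t$. Thus $Z(te_i)=tDZ(0)e_i$. The left side of (7) is now a nonnegative affine function of $t$, so its slope is zero. This gives $Z(x)=-DZ(0)^Tx$. The matrix $DZ(0)$ is therefore both skew and symmetric, and $Z=0$. □

**Lemma 2.** *Let $X$ be a monotone polynomial field with $X(0)=0$ such that $N(x)=\langle X(x),x\rangle$ is positive for $x\ne0$. There are orthonormal linear coordinates and even integers $d_i\ge2$ such that*

*(a) $1+N\asymp1+\rho$;*

*(b) each component $X_j$ has weight at most $1-w_j$.*

*Proof.* For $a,b\in\mathbb R^n$, apply Lemma 1 to $Z(s)=B^TX(Bs)$, where $B$ has columns $a$ and $b$. Since $N(s_1a+s_2b)=\langle Z(s)-Ks,s\rangle$, all coefficients of this polynomial in $s$ have modulus $\lesssim N(a)+N(b)$. Write $N_k$ for the homogeneous part of $N$ of degree $k$. We obtain, taking $b=0$ for the second inequality,

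$$N(a\pm b)\lesssim N(a)+N(b),\qquad |N_k(a)|\lesssim N(a). \tag{8}$$

The degree $d$ of $N$ is even, and $N_d\ge0$. By scaling, $N_d$ also satisfies the first inequality in (8). Its zero set is therefore a proper subspace $V$. For $u\in V^\perp$ and $v\in V$,

$$\|u\|^d\lesssim N_d(u)\lesssim N_d(u+v)+N_d(v)=N_d(u+v)\lesssim N(u+v).$$

It follows that $N(u)\lesssim1+\|u\|^d\lesssim 1+N(u+v)$. Then $N(v)\lesssim1+N(u+v)$ by (8). Together with $N(u+v)\lesssim N(u)+N(v)$, this yields

$$1+N(u+v)\asymp1+\|u\|^d+N(v).$$

Induction on the dimension, applied to the compression of $X$ to $V$, proves (a).

For $T\ge1$, apply Lemma 1 to the monotone field $Z_j(s)=T^{w_j}X_j(T^ws)$. By (a), $Z_j(e_j)=N(T^{w_j}e_j)\lesssim T$. The entries of $DZ(0)$ are $O(T^{w_j+w_k})$, hence $O(T)$. So all coefficients of $Z$ are $O(T)$, which is (b). □

Now let $X$ be any monotone polynomial field. Lemma 2 applies to $X(x)-X(0)+x$. Since $w_j\le1-w_j$, it gives orthonormal coordinates and exponents such that

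$$1+\langle X(x)-X(0),x\rangle+\|x\|^2\asymp1+\rho(x),\qquad \operatorname{weight}(X_j)\le1-w_j. \tag{9}$$

We call orthonormal coordinates satisfying (9) *adapted* to $X$. They remain adapted under compression to a coordinate subspace. Put

$$W_X=\{\xi:\ t\mapsto\langle X(t\xi),\xi\rangle\text{ has degree at most }1\}.$$

By (9), this is the subspace spanned by the $e_i$ with $d_i=2$.

**Example 3.1.** Let $J$ be the rotation of $\mathbb R^2$ by a right angle. The field $X(y,s)=(\|y\|^2y+sJy,\ s)$ on $\mathbb R^2\times\mathbb R$ is monotone, with exponents $(4,4,2)$. Thus the skew part of $DX$ need not be constant.

**Example 3.2.** The polynomial $x_1^8+x_1^4x_2^2+x_2^4$ is convex, and its gradient has exponents $(8,4)$. The non-affine map $(x_1,x_2+x_1^2)$ preserves its order of growth. Thus growth alone cannot exclude non-affine maps.

**Lemma 3.** *Let $X$ be a monotone polynomial field in adapted coordinates, and write $x=(y,s)\in W_X^\perp\times W_X$. Then $X$ is affine in $s$ for fixed $y$, its divergence does not depend on $s$, and*

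$$\sum_{i:\ d_i>2}|x_i|^{d_i/2}\lesssim1+\operatorname{div}X(x). \tag{10}$$

*In particular, $\operatorname{div}X$ is coercive iff $W_X=\{0\}$.*

*Proof.* Each $X_j$ has weight less than $1$, so it is affine in $s$. The matrix $S(y,s)$ is then affine in $s$ and positive semidefinite, hence independent of $s$. Its diagonal entries are nonnegative, so $\operatorname{div}X(y,s)$ is at least the divergence at $y$ of the compression of $X$ to $W_X^\perp$. It therefore suffices to prove (10) when all $w_i\le1/4$.

The fields $X^{(T)}_j(x)=T^{w_j-1}X_j(T^wx)$ are monotone. As $T\to\infty$, their coefficients converge to those of a monotone field $\bar X$, whose $j$-th component consists of the terms of $X_j$ of weight exactly $1-w_j$. From (9),

$$\langle\bar X(x),x\rangle\gtrsim\rho(x). \tag{11}$$

We claim that $\operatorname{div}\bar X(\xi)>0$ for $\xi\ne0$. Otherwise the symmetric part $\bar S$ of $D\bar X$ vanishes at $\xi$. All monomials of $\partial_k\bar X_j$, and hence of $\bar S_{jk}$, have weight $1-w_j-w_k>0$. Consequently $D\bar X(0)=0$, and $\bar S$ vanishes along the whole curve $\gamma(t)=t^w\xi$, $t>0$.

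For each vector $\eta$, the nonnegative function $\langle\bar S(\cdot)\eta,\eta\rangle$ is minimal at the points of $\gamma$. By polarization, all first derivatives of $\bar S$ vanish there. By (6), so do all second derivatives of $\bar X$. Hence $D\bar X$ is constant along $\gamma$, and letting $t\to0$ shows that it is zero. In turn $\bar X$ is constant along $\gamma$, so $\bar X(\xi)=\bar X(0)=0$. This contradicts (11) and proves the claim.

By compactness there is $c>0$ such that $\operatorname{div}X^{(T)}\ge c$ on $\{\rho=1\}$ for all large $T$. Write a large $x$ as $T^w\xi$, with $T=\rho(x)$ and $\rho(\xi)=1$. The terms of the following sum are nonnegative, and $1-2w_j\ge1/2$. Therefore

$$\operatorname{div}X(x)=\sum_jT^{1-2w_j}\,\partial_jX_j^{(T)}(\xi)\ge c\,T^{1/2}=c\,\rho(x)^{1/2}.$$

Since $\operatorname{div}X\ge0$ everywhere, (10) follows. □

## 4 Uniqueness of the Transformed Problem

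### 4.1 Optimization Problems

**Theorem 1.** *Let $f$ and $g$ be convex polynomials on $\mathbb R^n$, and let $f=g\circ\Phi$ for a polynomial automorphism $\Phi$.*

1. *If $f$ is coercive, then $\Phi$ is affine.*
2. *If $f$ has a minimizer $p$, then $f=g\circ L$, where $L(x)=\Phi(p)+D\Phi(p)(x-p)$.*

*Proof.* We prove item 1 by induction on $n$, the case $n=0$ being trivial. After translating and subtracting a constant, assume that $\Phi(0)=0$ and $\min f=f(0)=0$. The minimizer is unique, because a polynomial that is constant on a segment is constant on its line. Convexity gives $f(x)\le\langle\nabla f(x),x\rangle\le f(2x)$, and likewise for $g$. Lemma 2, applied to the two gradients, gives coordinates in which

$$1+f(x)\asymp1+\sum_ix_i^{d_i},\qquad1+g(z)\asymp1+\sum_jz_j^{d_j'}. \tag{12}$$

Hence $f$ has weight at most $1$, and $\Phi_j$ has weight at most $1/d_j'$.

Let $d=\min d_i$ and $d'=\min d_j'$. A variable of weight $1/d$ occurs in some $\Phi_j$, so $d'\le d$. By symmetry $d'=d$. Write $x=(u,v)$ and $z=(u',v')$, where $v$ and $v'$ collect the variables with exponent $d$. The weight bounds force

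$$\Phi(u,v)=\big(\Psi(u),\ Av+P(u)\big),$$

with $A$ a constant matrix. The inverse of $\Phi$ has the same form. So $A$ is invertible and $\Psi$ is a polynomial automorphism.

As in a Tschirnhaus transformation, we now compare the terms of second highest degree in $v$. Write

$$f(u,v)=f_0(v)+f_1(u,v)+(\text{terms of degree at most }d-2\text{ in }v).$$

Here $f_0$ is a form of degree $d$, positive definite by (12), and $f_1$ is homogeneous in $v$ of odd degree $d-1$. For fixed $v$, the convex functions

$$u\mapsto t^{1-d}\big(f(u,\pm tv)-f_0(tv)\big)$$

converge to $\pm f_1(u,v)$ as $t\to+\infty$. Hence $f_1$ is affine in $u$. The same statements hold for $g$. The terms of degree $d-1$ in $v$ of the identity $f=g\circ\Phi$ give

$$\langle\nabla g_0(Av),P(u)\rangle=f_1(u,v)-g_1(\Psi(u),Av).$$

By Euler's identity and the positivity of $g_0$, we can choose finitely many $v$ for which the vectors $\nabla g_0(Av)$ form a basis. Solving for $P(u)$, and using $P(0)=0$ and $\Psi(0)=0$, we obtain

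$$P(u)=B_1u+B_2\Psi(u)$$

with constant matrices $B_1$ and $B_2$. Therefore

$$f(u,-A^{-1}B_1u)=g\big(\Psi(u),B_2\Psi(u)\big).$$

So $\Psi$ relates two coercive convex polynomials in fewer than $n$ variables. By induction $\Psi$ is affine. Then so are $P$ and $\Phi$.

For item 2, let $V$ be the subspace of directions along which $f$ is translation invariant. The restriction of $f$ to $V^\perp$ is coercive. Otherwise a sublevel set would contain a ray with direction $0\ne\xi\in V^\perp$, and $t\mapsto f(x+t\xi)$ would be nonincreasing for every $x$ [10, Theorem 8.6]. A nonincreasing polynomial that is bounded below is constant, so $\xi\in V$, a contradiction.

Define $V'$ from $g$ in the same way, and write $x=(y,s)\in V^\perp\times V$. For fixed $y$, the $V'^\perp$-component of $\Phi(y,s)$ is a polynomial in $s$ with values in a bounded level set of $g|_{V'^\perp}$. It is therefore a function $\Psi(y)$ of $y$ alone. The same argument applies to $\Phi^{-1}$, so $\Psi:V^\perp\to V'^\perp$ has a polynomial inverse. By item 1, $\Psi$ is affine. Hence $L$ and $\Phi$ have the same $V'^\perp$-component, and $g\circ L=g\circ\Phi$. □

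### 4.2 Singularity Problems

The preceding proof removes the variables of lowest exponent first. For vector fields we work from the other end.

**Proposition 1.** *Let $X$ and $Y=\Phi_*X$ be monotone polynomial fields, where $\Phi$ is a polynomial automorphism with $\Phi(0)=0$. Then, as a map from $W_X^\perp\times W_X$ to $W_Y^\perp\times W_Y$,*

$$\Phi(y,s)=(Ay,\Psi(s)),$$

*where $A$ is a linear isomorphism and $\Psi$ is polynomial with polynomial inverse.*

*Proof.* We use induction on $n$. Choose coordinates $x$ adapted to $X$ and $z$ adapted to $Y$, with largest exponents $d$ and $d'$. By (9), $\deg X\le d-1$ and $\deg Y\le d'-1$. The statement is symmetric in $X$ and $Y$, so assume $d\ge d'$. If $d=2$, then $W_X=W_Y=\mathbb R^n$ and there is nothing to prove.

Let $d\ge4$. Write $x=(u,v)$, where $u$ now collects the variables with the largest exponent $d$. The block $v$ may be empty. Every monomial of $X$ has weight at most $1-1/d$, and every variable of $v$ has weight greater than $1/d$. So a monomial involving $v$ has degree at most $d-3$ in $u$ and total degree at most $d-2$. Moreover, terms of degree $d-1$ occur only in the $u$-components. Thus

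$$X(u,v)=\big(F(u)+E_1(u),\ E_2(u)\big)+R(u,v), \tag{13}$$

where $F$ is homogeneous of degree $d-1$, the maps $E_1,E_2$ are homogeneous of degree $d-2$, and $R$ has degree at most $d-3$ in $u$. The part of $X$ of total degree $d-1$ is $(F(u),0)$. By (9), $\langle F(u),u\rangle>0$ for $u\ne0$.

*Step 1: $u$ is a linear function of $z=\Phi(x)$.* By (10) and (5),

$$|u_i|^{d/2}\lesssim1+\operatorname{div}Y(z)\lesssim(1+\|z\|)^{d-2}.$$

So $u_i$, which is a polynomial in $z$, has degree at most $2(d-2)/d<2$.

*Step 2: $D\Phi$ does not depend on $u$.* Put $\Theta=\Phi^{-1}$ and $q_j(x)=\nabla\Theta_j(\Phi(x))$. The $q_j$ are the rows of $D\Phi(x)^{-1}$, and they are polynomial in $x$. By Step 1, those belonging to the block $u$ are constant.

Take the gradient in $z$ of the identity $X_j\circ\Theta=\langle\nabla\Theta_j,Y\rangle$, and use (4). This gives

$$\sum_k(\partial_kX_j)\,q_k=(Dq_j)X+(DY\circ\Phi)^Tq_j .$$

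Take the inner product with $q_j$. Since $Y$ is monotone,

$$\tfrac12\big\langle\nabla\|q_j\|^2,X\big\rangle\le\sum_k(\partial_kX_j)\langle q_k,q_j\rangle. \tag{14}$$

Let $m$ be the largest degree in $u$ of an entry of any $q_j$, and suppose that $m\ge1$. Let $H=\sum\|q_j\|^2$, the sum being taken over the block $v$. Then $H$ has degree exactly $2m$ in $u$. Its part $H_0$ of that degree is nonnegative and not identically zero.

Sum (14) over the block $v$. For these $j$, (13) shows that every $\partial_kX_j$ has degree at most $d-3$ in $u$. So the right side has degree at most $2m+d-3$ in $u$. Replace $u$ by $tu$, divide by $t^{2m+d-2}$ and let $t\to+\infty$. We get

$$\langle\nabla_uH_0,F(u)\rangle+\langle\nabla_vH_0,E_2(u)\rangle\le0 .$$

Let $H_1$ be the part of $H_0$ of highest degree $l\ge0$ in $v$. It is again nonnegative and not identically zero. Replace $v$ by $tv$, divide by $t^l$ and let $t\to+\infty$. The second term disappears, and

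$$\langle\nabla_uH_1(u,v),F(u)\rangle\le0\qquad\text{for all }u,v. \tag{15}$$

Fix $v$ with $H_1(\cdot,v)\not\equiv0$, and let $u$ maximize $H_1(\cdot,v)$ on the unit sphere. The Lagrange condition and Euler's identity give $\nabla_uH_1(u,v)=2mH_1(u,v)\,u$. The left side of (15) then equals $2mH_1(u,v)\langle u,F(u)\rangle>0$, a contradiction. Hence $m=0$, as required.

*Step 3: the block $u$ splits off.* By Step 2 and the symmetry of second derivatives, each $\partial\Phi/\partial u_i$ is constant. So $\Phi(u,v)=Bu+\Phi(0,v)$ with $B$ an injective matrix. Equation (4) at $v=0$ reads

$$Y(Bu)=D\Phi(0)X(u,0).$$

The part of degree $d-1$ of the right side is $BF(u)\not\equiv0$. Hence $d'=d$, and $Y$ has a decomposition (13) in variables $z=(u',v')$, with terms $F',E_1',E_2',R'$.

The same comparison shows that each $BF(u)$ lies in the subspace $\{v'=0\}$. Since the values of $F$ span the $u$-space, $Bu=(Au,0)$ with $A$ injective. Because $d=d'$, the argument so far also applies with $X$ and $Y$ exchanged. So the blocks $u$ and $u'$ have the same dimension, and $A$ is invertible. We have obtained

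$$\Phi(u,v)=\big(Au+b(v),\ \Gamma(v)\big),\qquad b(0)=0,\quad\Gamma(0)=0 .$$

In the first block of (4), the terms of degree $d-2$ in $u$ give

$$DF'(Au)\,b(v)+E_1'(Au)=AE_1(u)+Db(v)E_2(u).$$

Suppose $b\ne0$, and let $b_r$ be its leading homogeneous part, of degree $r\ge1$. The terms of degree $r$ in $v$ give $DF'(Au)\,b_r(v)=0$ for all $u$ and $v$. Take $Au=b_r(v)$. Euler's identity yields $F'(b_r(v))=0$, hence $b_r(v)=0$ for all $v$, a contradiction. Therefore

$$\Phi(u,v)=(Au,\Gamma(v)).$$

*Step 4: induction.* If the block $v$ is empty, we are done. Otherwise $\Gamma$ is a polynomial automorphism in fewer variables. By the second block of (4) at $u=0$, it transforms the compression of $X$ to $\{u=0\}$ into the compression of $Y$ to $\{u'=0\}$. These compressions are monotone, and their subspaces $W$ are $W_X$ and $W_Y$. The induction hypothesis applied to $\Gamma$ finishes the proof. □

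**Theorem 2.** *Let $X$ and $Y$ be monotone polynomial fields on $\mathbb R^n$, and let $Y=\Phi_*X$ for a polynomial automorphism $\Phi$.*

1. *If $\operatorname{div}X$ is coercive, then $\Phi$ is affine.*
2. *If $X(p)=0$, then $Y=L_*X$, where $L(x)=\Phi(p)+D\Phi(p)(x-p)$. Equivalently, $L^{-1}\circ\Phi$ is a symmetry of $X$.*

*Proof.* For item 1, translate so that $\Phi(0)=0$. Lemma 3 gives $W_X=\{0\}$, so $\Phi$ is linear by Proposition 1.

For item 2, translate so that $p=\Phi(p)=0$. By Proposition 1, $\Phi(y,s)=(Ay,\Psi(s))$. Then $L(y,s)=(Ay,Bs)$, where $B=D\Psi(0)$. The components of $X$ along $W_X$ have weight at most $1/2$, and likewise for $Y$. Hence

$$X=\big(U(y,s),\ P(y)+Cs\big),\qquad Y=\big(U'(y',s'),\ P'(y')+C's'\big),$$

where $C,C'$ are constant matrices, $P(0)=0$ and $P'(0)=0$. By Lemma 3, $U$ and $U'$ are affine in their second argument. Equation (4) becomes

$$U'(Ay,\Psi(s))=AU(y,s), \tag{16}$$

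$$P'(Ay)+C'\Psi(s)=D\Psi(s)\big(P(y)+Cs\big). \tag{17}$$

The terms of degree at most one in $s$ of (16) give $U'(Ay,Bs)=AU(y,s)$. Setting $s=0$ in (17) gives $P'(Ay)=BP(y)$. Setting $y=0$ in (17) and taking linear terms gives $C'B=BC$. Together, these three identities say that $Y=L_*X$. □

### 4.3 The Role of the Hypotheses

**Example 4.1 (a solution is needed).** The convex polynomials $x_1$ and $z_1+z_2^2$ are related by $z=(x_1-x_2^2,\ x_2)$, but by no affine map. The automorphism $(x_1,\ x_2+x_1x_3,\ x_3)$ transforms the monotone field $(1,x_2,x_3)$ into the monotone field $(1,\ z_2+z_3,\ z_3)$. These fields are not affinely conjugate, since only the first has a diagonalizable Jacobian matrix.

**Example 4.2 (coercivity is needed in the first items).** The non-affine map $(x_1,\ x_2+x_1^2)$ preserves both the function $x_1^2$ and the strongly monotone field $(x_1,2x_2)$.

**Example 4.3 (the inverse must be polynomial).** The map $z=x+x^3$ is a diffeomorphism of $\mathbb R$. It relates the coercive convex polynomials $(x+x^3)^2$ and $z^2$. Since $4+27z^2=(1+3x^2)^2(4+3x^2)$, it also transforms the monotone field $(x+x^3)(1+3x^2)(4+3x^2)$ into the monotone field $4z+27z^3$. In both cases the degrees differ, so there is no affine equivalence.

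**Example 4.4 (item 1 of Theorem 1 fails for analytic semialgebraic functions).** For $c\in\{0,1\}$, put

$$f_c(x)=2x_1^2+\sqrt{1+x_1^4+(x_2+cx_1^2)^2}.$$

The function $2t+\|(1,\ t,\ x_2+ct)\|$ is convex in $(t,x_2)$ and increasing in $t$. Substituting $t=x_1^2$ shows that $f_c$ is convex. Both functions are coercive, and $f_1(x)=f_0(x_1,\ x_2+x_1^2)$.

## 5 The Choice of Metric in the Proximal Point Algorithm

### 5.1 The Admissible Metrics

Once one polynomial Euclidean metric works, the others can be listed.

**Corollary 1.** *Let $\Phi$ be a polynomial automorphism, and let $M$ range over the constant symmetric positive definite matrices.*

1. *Let $f$ be a coercive polynomial that is convex for $G_\Phi$. The polynomial Euclidean metrics for which $f$ is convex are exactly the metrics $D\Phi^TM\,D\Phi$.*
2. *Let $X$ be a polynomial field with coercive divergence such that $Y=\Phi_*X$ is monotone. The polynomial Euclidean metrics for which $X$ is monotone are exactly the metrics $D\Phi^TM\,D\Phi$ with $M\,DY+DY^TM$ positive semidefinite everywhere.*
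3. *If, in item 2, coercivity is replaced by the existence of a singularity, they are exactly the pull-backs of those metrics by the symmetries of $X$.*

*Proof.* For an invertible affine map $L$ we have $G_{L\circ\Phi}=D\Phi^TM\,D\Phi$ with $M=DL^TDL$. Affine maps preserve convexity, and $L_*Y$ is monotone iff $M\,DY+DY^TM$ is positive semidefinite everywhere. So all the listed metrics work.

Conversely, suppose that $G_{\Phi'}$ works, and apply Theorem 1 or 2 to $\Phi'\circ\Phi^{-1}$. We get

$$\Phi'=L\circ\Phi\circ\Sigma, \tag{18}$$

where $L$ is affine, and $\Sigma$ is the identity in items 1 and 2 and a symmetry of $X$ in item 3. □

In items 1 and 2, all admissible metrics have the same geodesics. So if a constrained program has a coercive polynomial objective, it suffices to test the convexity of its constraints in one polynomial Euclidean metric that makes the objective convex.

### 5.2 Independence of the Proximal Sequence

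Fix positive numbers $\lambda_k$. The proximal sequence of [3] for a monotone field $X$ on a Hadamard manifold is determined by $p^0$ and the equations $\lambda_k\exp^{-1}_{p^{k+1}}p^k=X(p^{k+1})$. For the metric $G_\Phi$, put $z^k=\Phi(p^k)$ and $Y=\Phi_*X$. By [3, Proposition 3], the equations become

$$\lambda_k(z^k-z^{k+1})=Y(z^{k+1}). \tag{19}$$

That proposition moves the field and the metric together. We can now keep the field fixed and change the metric alone.

**Corollary 2.** *Let the polynomial field $X$ be monotone for two polynomial Euclidean metrics $G$ and $G'$.*

1. *If $\operatorname{div}X$ is coercive, the two metrics generate the same proximal sequence from every starting point.*
2. *If $X$ has a singularity, a single symmetry of $X$ carries all proximal sequences for $G'$ to proximal sequences for $G$.*

*Proof.* The recursion (19) is preserved when $z^k$ and $Y$ are replaced by $L(z^k)$ and $L_*Y$, with $L$ invertible and affine. Now use (18). □

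For a coercive polynomial $f=g\circ\Phi$ with $g$ convex, the proximal iteration of [4] in any admissible polynomial Euclidean metric is

$$z^{k+1}=\arg\min_z\Big\{g(z)+\frac{\lambda_k}{2}\langle M(z-z^k),z-z^k\rangle\Big\}.$$

Thus the only freedom left is a constant preconditioner $M$.

### 5.3 Recognizing Transformable Problems

**Corollary 3.** *Let $\Phi$ be a polynomial automorphism.*

1. *If a coercive polynomial $f$ is convex for $G_\Phi$, then $\deg\Phi\le\frac12\deg f$.*
2. *If a polynomial field $X$ with coercive divergence is monotone for $G_\Phi$, then $\deg\Phi\le\frac12\deg\operatorname{div}X$.*

*Given a coercive polynomial, or a polynomial field with coercive divergence, with rational coefficients, it is decidable whether such a $\Phi$ exists.*

*Proof.* By (12), $\|\Phi\|^2\lesssim1+|f|$. By (10) applied to $\Phi_*X$, together with (5), $\|\Phi\|^2\lesssim1+\operatorname{div}X$. This proves both bounds.

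Every polynomial automorphism satisfies $\deg\Phi^{-1}\le(\deg\Phi)^{n-1}$ [1, Theorem 1.5]. So only finitely many coefficients of $\Phi$ and $\Phi^{-1}$ are unknown. The requirements that the two maps be mutually inverse, and that the transformed problem be convex or monotone, are first-order conditions on these real coefficients. Tarski's decision procedure [13] applies. □

### 5.4 Example

We return to Problems 1.1 and 1.2, with $\Phi$ as in (3). Rosenbrock's function is coercive, and it attains the bound in Corollary 3. By Corollary 1, the polynomial Euclidean metrics that make it convex are exactly

$$a\,dp_1^2+2b\,dp_1(2p_1dp_1-dp_2)+c\,(2p_1dp_1-dp_2)^2,\qquad a>0,\quad ac>b^2. \tag{20}$$

The metric used in [3] has $a=c=1$ and $b=0$.

In Problem 1.2 the transformed field is $Y(z)=Cz$, where $C=\begin{pmatrix}1&-1\\1&0\end{pmatrix}$. Its divergence is constant, so we must find its symmetries. The eigenvalues of $C$ are $(1\pm i\sqrt3)/2$. Hence the flow of $Y$ at time $4\pi/\sqrt3$ is multiplication by a scalar greater than $1$. A symmetry commutes with this map, and a polynomial map that does so is linear.

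Therefore the polynomial Euclidean metrics that make $X$ monotone are those in (20) for which $MC+C^TM$ is positive semidefinite, where $M=\begin{pmatrix}a&b\\b&c\end{pmatrix}$. All of them generate the same proximal sequences.

## 6 Conclusion

Under polynomial automorphisms, a solvable polynomial problem has at most one convex or monotone form, up to affine maps. When the objective or the divergence is coercive, the transformation is unique in the same sense and has bounded degree.

Two questions remain open here. The decision procedure of Corollary 3 relies on quantifier elimination, and we do not know whether the transformation can be computed efficiently when it exists. We also do not know whether monotone-transformability by polynomial automorphisms is decidable when the divergence is not coercive.
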